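# The Optimal Risk Constant for Layer-wise Pruning in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruner that keeps $k$ of the $d$ weights of a layer is judged against the best layer with $s$ weights. Wen, Zuo and Pan (2025) bounded the risk of their mAIHT pruner by a multiple of this optimal risk plus two remainders. The multiple is at least 25, and the bound needs a restricted isometry condition. We determine the best multiple attainable in polynomial time on wide layers, for every condition number $\kappa$ and all densities $\rho=s/d<p=k/d$. It is the value $\Gamma(\kappa,\rho,p)$ of a dimension-free Gaussian variational problem. One hard-thresholding step from a randomly perturbed semidefinite solution attains it, and attaining any constant in $[1,\Gamma)$ is NP-hard. For $\rho$ bounded away from 1,
$$\Gamma\asymp\max\{1,\ \kappa(\rho/p)(1-p)^3\}.$$
In particular, a fraction of order $\kappa^{-1/3}$ of the weights can be deleted while matching the best half-dense layer, and this order is optimal. Deterministic gradient methods such as mAIHT can guarantee at most order $\kappa^{-1}$.

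## 1. Introduction

Large language models are commonly compressed one layer at a time, by replacing each weight matrix with a sparse matrix that has nearly the same outputs on calibration data (Frantar & Alistarh, 2023; Sun et al., 2023). The sparse matrix usually keeps a constant fraction of the weights, so guarantees are needed at such densities.

Wen et al. (2025) gave a guarantee for monotone accelerated iterative hard thresholding (mAIHT). Their Theorem 3.8 bounds the population risk of an iterate with $k\ge s$ nonzero entries by
$$C^2\min_{\|\mathbf W\|_0\le s}R(\mathbf W)+\text{optimization error}+\text{generalization error},\tag{1}$$
with $C^2\ge25$. Once $k+s$ reaches the input dimension, their isometry and step size conditions force the calibration Gram matrix to have condition number $\kappa<1.54$.

Work on sparse optimization allows large $\kappa$ at the price of a larger budget. Hard thresholding matches the best $s$-sparse loss when $k$ is of order $\kappa^2s$ (Jain et al., 2014). Better thresholding rules need $k>(2\kappa-1)s$ (Liu & Barber, 2020), and adaptive regularization needs $k=O(\kappa s)$ (Axiotis & Sviridenko, 2021; 2022). Axiotis and Sviridenko (2021) also obtain multiplicative bounds for $k$ above roughly $\kappa^2s/4$. These results hold with restricted versions of $\kappa$. Lin et al. (2026) show that the linear growth of $k/s$ cannot be replaced by a smaller power, assuming a small-set expansion hypothesis. When $s=d/2$ and $\kappa$ is large, however, these budgets all exceed the size of the layer.

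Convex relaxations offer another route. Rounded perspective relaxations have approximation guarantees for sparse ridge regression (Xie & Deng, 2020; Yi & Li, 2026). Closest to our algorithm is the work of Dong et al. (2015). They introduced the semidefinite relaxation that we use, in penalized form, and tested it numerically with the rounding of Goemans and Williamson (1995).

This paper finds the optimal leading constant in (1). It makes three contributions.

1. We give a polynomial-time pruner satisfying (1) with leading constant $\Gamma(\kappa,\rho,p)$, for arbitrary $\kappa$. Both remainders become relative errors (Theorem 3.2).
2. We prove that no smaller constant $C\ge1$ is attainable unless NP = RP (Theorem 3.4).
3. We bound $\Gamma$ in closed form and determine its order (Theorem 3.3). It is cubic in the deleted fraction $1-p$. For deterministic gradient methods the dependence is at least linear (Proposition 3.5), so the gain cannot come from a sharper analysis of mAIHT.

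Pairing a Gaussian rounding with a dictatorship test follows Raghavendra (2008). The linear encoding of Label Cover in our hardness proof is due to Guruswami et al. (2016) and Briët et al. (2017).

**Notations.** We write $\|\cdot\|_0$ for the number of nonzero entries, $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The operator $\mathrm P_r$ keeps $r$ entries of largest modulus and sets the others to zero, breaking ties by index. The letter $g$ denotes a standard normal variable.

## 2. Method and Algorithm

### 2.1. Model formulation

Let $\widehat{\mathbf W}\in\mathbb R^{d_1\times d_2}$ be the trained weights, with columns $\hat w_j$, and put $d=d_1d_2$. For calibration data $\mathbf X$ let $\mathbf H=\mathbf X^{\mathrm T}\mathbf X$. The empirical risk is
$$\widetilde R(\mathbf W)=\|\mathbf X\mathbf W-\mathbf X\widehat{\mathbf W}\|_F^2=\sum_{j=1}^{d_2}f_j(w_j),\qquad f_j(w)=(w-\hat w_j)^{\mathrm T}\mathbf H(w-\hat w_j).$$
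Write $\widetilde R_s=\min_{\|\mathbf W\|_0\le s}\widetilde R(\mathbf W)$. We assume that $\mathbf H$ has condition number at most $\kappa$, where $\kappa>1$, and scale it so that
$$\kappa^{-1}\mathbf I\preceq\mathbf H\preceq\mathbf I.\tag{2}$$
Throughout, $b=1/(\kappa-1)$ and $\mathbf G=\mathbf H-\mathbf H^2$.

### 2.2. Semidefinite relaxation

Think of column $j$ as a random vector with mean $m_j$ and covariance $\mathbf K_j$, whose $i$th entry is nonzero with probability $z_{ij}$. This suggests the relaxation
$$\begin{aligned}\min\quad&\sum_j\big[f_j(m_j)+\operatorname{Tr}(\mathbf H\mathbf K_j)\big]\\ \text{s.t.}\quad&\mathbf K_j\succeq0,\quad (1-z_{ij})m_{ij}^2\le z_{ij}(\mathbf K_j)_{ii},\quad 0\le z_{ij}\le1,\quad\sum_{ij}z_{ij}\le s.\end{aligned}\tag{3}$$
Every $s$-sparse matrix gives a feasible point with $\mathbf K_j=0$, so the optimum is at most $\widetilde R_s$.

In the variables $\mathbf Y_j=\mathbf K_j+m_jm_j^{\mathrm T}$, the objective is affine and the first two constraints read $\mathbf Y_j\succeq m_jm_j^{\mathrm T}$ and $m_{ij}^2\le z_{ij}(\mathbf Y_j)_{ii}$. Thus (3) is a semidefinite program. Its sublevel sets are bounded by (2), and $m_j=0$, $\mathbf Y_j=\mathbf I$, $z_{ij}=s/(2d)$ is an interior point. A feasible point within any prescribed error of the optimum can therefore be found in polynomial time (Grötschel et al., 1988).

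### 2.3. Gaussian hard-thresholding algorithm

Given a feasible point of (3), a noise scale $\theta\ge0$ and a draw $\gamma_j\sim\mathcal N(0,\mathbf K_j)$, set
$$y_j(\theta)=m_j+\theta\gamma_j,\qquad u_j(\theta)=y_j(\theta)-\mathbf H\big(y_j(\theta)-\hat w_j\big).\tag{4}$$
Then $\mathrm P_r(u_j(\theta))$ is one hard-thresholding step from the random point $y_j(\theta)$. The algorithm collects such candidates and divides the budget among the columns.

> **Algorithm 1. Gaussian hard thresholding for layer-wise pruning**
>
> **Input:** $\mathbf H$, $\widehat{\mathbf W}$, $\kappa$, budgets $1\le s\le k$, and $\varepsilon,\delta\in(0,1)$.
>
> 1. If $\|\widehat{\mathbf W}\|_0\le s$, return $\widehat{\mathbf W}$. Otherwise rescale so that $\|\widehat{\mathbf W}-\mathrm P_s(\widehat{\mathbf W})\|_F=1$.
> 2. Set $B=2\kappa+d$, $\eta=\varepsilon/(9\kappa B)$ and $M=\lceil(d_1+1)\eta^{-1}\log(2d/\delta)\rceil$.
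> 3. Find a feasible point of (3) within $\eta$ of the optimum. Put $V=\sum_j\operatorname{Tr}(\mathbf G\mathbf K_j)$.
> 4. Let $\Theta$ consist of the $\theta$ for which $\theta\sqrt V$ is a multiple of $\eta$ in $[0,\sqrt B]$. If $V=0$, let $\Theta=\{0\}$.
> 5. For each $j$, make $M$ independent draws of $\gamma_j$. For $0\le r\le d_1$, let $F_j(r)$ be the least value of $f_j$ among $\mathrm P_r(\hat w_j)$ and the vectors $\mathrm P_r(u_j(\theta))$, over all draws and all $\theta\in\Theta$.
> 6. Minimize $\sum_jF_j(r_j)$ subject to $\sum_jr_j\le k$ by dynamic programming.
>
> **Output:** the selected columns, with the rescaling undone.

The running time is polynomial in the input size, $\kappa$, $1/\varepsilon$ and $\log(1/\delta)$. We treat square roots and Gaussian draws as exact. Polynomially many bits suffice, since the analysis bounds the risk of each candidate by a locally Lipschitz function of $y_j(\theta)$ (Lemma A.1).

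**Remark 2.1.** Magnitude pruning is among the choices in step 6. By (2), the output therefore has risk at most $\kappa\widetilde R_s$ for every $k\ge s$. The question is how quickly this elementary factor $\kappa$ can fall as $k$ grows.

## 3. Theoretical Analysis

Fix $0<\rho<p<1$.

### 3.1. Risk upper bounds

A *type* is a triple $\omega=(a,\sigma,z)$ with $a,\sigma\ge0$ and $z\in[0,1]$. It describes a coordinate with mean $a$ and standard deviation $\sigma$ that the comparator keeps with probability $z$. Define
$$D(\omega)=b\sigma^2+\big(a\sqrt{1-z}-\sigma\sqrt z\big)^2,\qquad N(\omega,\theta)=b\theta^2\sigma^2+\mathbb E_g\min\{(a+\theta\sigma g)^2,1\}.$$
The first quantity will account for the comparator's risk. The second will account for the risk plus the number of nonzero entries after Gaussian thresholding.

**Definition 3.1.** The *risk constant* $\Gamma=\Gamma(\kappa,\rho,p)$ is the least $C\ge1$ such that
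$$\inf_{\theta\ge0}\mathbb E_\nu N(\omega,\theta)\le C\,\mathbb E_\nu D(\omega)+p\tag{5}$$
for every finitely supported distribution $\nu$ of types with $\mathbb E_\nu z\le\rho$.

Theorem 3.3 shows that $\Gamma$ exists and is at most $\kappa$. The population risk is $R(\mathbf W)=\mathbb E\|x^{\mathrm T}(\mathbf W-\widehat{\mathbf W})\|^2$, where $x$ follows the calibration distribution.

**Theorem 3.2 (Risk upper bound).** *Let $s,k$ be integers with $1\le s\le\rho d$ and $k\ge pd+d_1$. The output $\mathbf W^{\mathrm{out}}$ of Algorithm 1 has at most $k$ nonzero entries, and the following hold.*

1. *Under (2), with probability at least $1-\delta$,*
$$\widetilde R(\mathbf W^{\mathrm{out}})\le(\Gamma+\varepsilon)\widetilde R_s.$$
2. *Let $\mathbf X=n^{-1/2}(x_1,\dots,x_n)^{\mathrm T}$ with $x_i$ i.i.d., $\|x_i\|\le M_x$ and $\mathbf\Sigma=\mathbb Ex_1x_1^{\mathrm T}\succ0$. Suppose that $\mathbf X^{\mathrm T}\mathbf X$ has condition number at most $\kappa$ with probability at least $1-\zeta$, and that*
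$$\varepsilon_n:=\sqrt{\frac{3M_x^2\log(2d_1/\delta)}{n\,\lambda_{\min}(\mathbf\Sigma)}}<1.$$
*Then, with probability at least $1-2\delta-\zeta$,*
$$R(\mathbf W^{\mathrm{out}})\le(\Gamma+\varepsilon)\,\frac{1+\varepsilon_n}{1-\varepsilon_n}\min_{\|\mathbf W\|_0\le s}R(\mathbf W).$$

The extra $d_1$ weights amount to one column. They raise the density by $1/d_2$, which vanishes for wide layers.

**Theorem 3.3 (Size of the constant).**

1. *With $\beta=\min\{p/\rho,\kappa\}$,*
$$\Gamma\le\Big(\sqrt{\kappa\beta}-\sqrt{(\kappa-1)(\beta-1)}\Big)^2\le\frac\kappa\beta.$$
2. *With $A=\kappa(\rho/p)(1-p)^3$,*
$$\max\Big\{1,\frac A{73}\Big\}\le\Gamma\le\max\Big\{1,\frac{448^3}{(1-\rho)^6}\,A\Big\}.$$

The numerical constants in part 2 have not been optimized. Part 1 is the useful bound for moderate $\kappa$.

To compare with (1), note that a vector supported on one column has at most $d_1$ nonzero entries. Hence, when $k+s\ge d_1$, the hypotheses of Wen et al. (2025, Theorem 3.8) imply $0.65\,\mathbf I\preceq\alpha\mathbf X^{\mathrm T}\mathbf X\preceq\mathbf I$ for their step size $\alpha$. In that range our constant is below 1.54. For $\kappa=1.5$ and $p/\rho=1.2$ it is below 1.06. For $\kappa=4$ and $p/\rho=2$, which their theorem excludes, it is below 1.21.

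### 3.2. Risk lower bounds

**Theorem 3.4 (Optimality of the constant).** *Let $1\le C<\Gamma(\kappa,\rho,p)$. There is $\varepsilon_0>0$ such that the following problem is NP-hard, both for every fixed $d_2$ and for $d_2=d_1$. Given rational $\mathbf X$ and $\widehat{\mathbf W}$ satisfying (2), and a rational $r_0>0$, distinguish between:*

- *Yes: some $\mathbf W$ with $\|\mathbf W\|_0\le\rho d$ has $\widetilde R(\mathbf W)\le r_0$.*
- *No: every $\mathbf W$ with $\|\mathbf W\|_0\le(p+\varepsilon_0)d$ has $\widetilde R(\mathbf W)>Cr_0$.*

For $d_2\ge2/\varepsilon_0$, the No case covers the budget $\lceil pd\rceil+d_1$ of Theorem 3.2. Evaluating the risk of a pruner's output then separates the two cases. So no randomized polynomial-time pruner has constant $C$ unless NP = RP. The same holds for population risk, by taking $x$ uniform on the rows of $\mathbf X$.

The next bound is unconditional. It covers the IHT and mAIHT iterations with their final projection and refinement, since each step uses $O(d_2)$ matrix–vector products.

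**Proposition 3.5 (Gradient methods).** *Let $\rho d_1$ be an integer and $s=\rho d$. Consider a deterministic pruner that knows $\widehat{\mathbf W}$ and $\|\mathbf H\|_2=1$, accesses $\mathbf H$ only through $T$ products $v\mapsto\mathbf Hv$, and returns $\mathbf W$ with $\|\mathbf W\|_0\le pd$. On some instance satisfying (2),*
$$\frac{\widetilde R(\mathbf W)}{\widetilde R_s}\ge(1-p)\Big(1+\frac{\kappa'\rho}{1-\rho}\Big),\qquad\frac1{\kappa'}=\frac1\kappa+\frac{T+d_2}{d_1-1}.$$

Substituting $\rho=1/2$ in these results gives the following.

**Corollary 3.6 (Cube-root law).** *Let the comparator keep half of the weights, and let $p>1/2$.*

1. *If $1-p\le\kappa^{-1/3}/1792$, then Theorem 3.2 holds with $\Gamma=1$.*
2. *If $1-p\ge7\kappa^{-1/3}$, then even the constant 2 is NP-hard to attain.*
3. *A deterministic pruner using $T$ products, with $T+d_2=o(d_1)$, can guarantee the constant 2 only if $1-p\le2/(1+\kappa)$.*

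The intuition for the cube is as follows. Noise along directions of low curvature is cheap, and it gives the weights a density that is positive near zero. The smallest fraction $1-p$ of the weights then have relative size of order $1-p$. Deleting them costs order $(1-p)^3$.

## 4. Conclusion

Among constants at least 1, $\Gamma(\kappa,\rho,p)$ is the polynomial-time threshold for the leading constant in (1) on wide layers, unless NP = RP. At constant densities it can be smaller than the constant of deterministic gradient methods by an unbounded factor.

The results are theoretical. Algorithm 1 costs far more than mAIHT, and we report no experiments. It remains open to find a cheaper source of the correlated noise, and to determine the order of $\Gamma$ as $\rho\to1$.

## A. Properties of the Risk and of the Risk Constant

### A.1. Majorization of the risk

**Lemma A.1.** *For $y,w\in\mathbb R^{d_1}$ and $u=y-\mathbf H(y-\hat w_j)$,*
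$$f_j(w)\le\|w-u\|^2+(y-\hat w_j)^{\mathrm T}\mathbf G(y-\hat w_j),$$
*with equality when $w=y$. Moreover, $\mathbf G\succeq b(\mathbf I-\mathbf H)^2\succeq0$.*

*Proof.* The right side minus the left side equals $(w-y)^{\mathrm T}(\mathbf I-\mathbf H)(w-y)$. For the last claim, each eigenvalue $h\in[1/\kappa,1]$ of $\mathbf H$ satisfies $h\ge b(1-h)$, so $h(1-h)\ge b(1-h)^2$. ∎

### A.2. Proof of Theorem 3.3

Write $\bar p=1-p$ and $\bar\rho=1-\rho$.

**Part 1.** Let $C_0=(\sqrt{\kappa\beta}-\sqrt{(\kappa-1)(\beta-1)})^2$. Minimizing $D$ over $\sigma$ gives
$$D(\omega)\ge a^2q(z),\qquad q(z)=\frac{1-z}{1+(\kappa-1)z}.$$
For $v=1-z\in(0,1]$, the AM–GM inequality gives
$$\frac{1-\beta z}{q(z)}=\kappa\beta+(\kappa-1)(\beta-1)-\beta(\kappa-1)v-\frac{\kappa(\beta-1)}v\le C_0.$$
Taking $z=0$ shows that $C_0\ge1$. For every type,
$$N(\omega,0)=\min\{a^2,1\}\le(1-\beta z)_+a^2+\beta z\le C_0D(\omega)+\beta z.$$
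Since $\beta\rho\le p$, averaging proves (5) with $C=C_0$. Finally, $C_0\le\kappa/\beta$ rearranges to $\kappa(\beta-1)\le\beta(\kappa-1)$, which holds because $\beta\le\kappa$.

**Part 2, upper bound.** Put $x=448\bar p/\bar\rho^2$. We must show that $\Gamma\le\max\{1,\kappa\rho x^3/p\}$. For $x>1$ this follows from part 1. For $x\le1$ we prove (5) with $C=\max\{1,\kappa\rho x^3\}$.

Choose $\theta$ at random, independently of the type. Let it equal $\theta_0=\sqrt{8\rho/\bar\rho}$ with probability $\bar\rho/16$, and zero otherwise. Define
$$J(\omega)=\mathbb E_{\theta,g}\big(1-(a+\theta\sigma g)^2\big)_+.$$
Since $\mathbb E\theta^2=\rho/2$, we have $\mathbb E_\theta N(\omega,\theta)\le CD(\omega)/2+1-J(\omega)$. It therefore suffices to prove
$$\mathbb E_\nu[CD/2+J]\ge\bar p.\tag{6}$$

By Markov's inequality, the types with $z\le2\rho/(1+\rho)$ have mass at least $\bar\rho/2$. They satisfy $1-z\ge\bar\rho/2$ and $z/(1-z)\le\theta_0^2/4$. We show that each of them has $CD/2+J\ge\bar\rho x/224$, which gives (6). Put $\tau=\theta_0\sigma$.

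*Case $\tau\le a$.* Here $\sigma\sqrt z\le\frac12a\sqrt{1-z}$, so $D\ge a^2\bar\rho/8$. The event $\theta=0$ gives $J\ge\frac{15}{16}(1-a^2)_+$. Hence $CD/2+J\ge\bar\rho/16$.

*Case $a<\tau\le1/x$.* Let $\tau'=\max\{1,\tau\}$ and $a'=a\tau'/\tau\le\tau'$. Then $|a+\tau g|\le|a'+\tau'g|$. On $[-1,1]$ the density of $a'+\tau'g$ is at least $\varphi(2)/\tau'$, where $\varphi$ is the standard normal density. Since $\int_{-1}^1(1-v^2)\,dv=\frac43$ and $\frac43\varphi(2)>\frac1{14}$,
$$J\ge\frac{\bar\rho}{16}\cdot\frac1{14\tau'}\ge\frac{\bar\rho x}{224}.$$

*Case $\tau>1/x$.* Using $b\ge1/\kappa$,
$$\frac{CD}2\ge\frac{\kappa\rho x^3}2\cdot\frac{\tau^2}{\kappa\theta_0^2}=\frac{\bar\rho x^3\tau^2}{16}\ge\frac{\bar\rho x}{16}.$$

**Part 2, lower bound.** Let $m=2p/(1+p)$, so that $p<m<1$ and $p=m(1-\bar p/2)$. Let $\nu$ put mass $1-m$ on $(0,0,0)$ and mass $m$ on the type
$$a=3/\bar p,\qquad z=\rho/m,\qquad\sigma=a\sqrt{(1-z)/z}.$$
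Then $\mathbb E_\nu z=\rho$ and $\mathbb E_\nu D=mb\sigma^2\le ba^2m^2/\rho$.

At distance $r$ from its mean, any normal density is at most $1/(r\sqrt{2\pi e})<1/(4r)$. Hence, for every $\theta$,
$$\mathbb P(|a+\theta\sigma g|<1)\le\frac1{2(a-1)}\le\frac{\bar p}4.$$
It follows that $\inf_\theta\mathbb E_\nu N-p\ge m\bar p/4$. Since $m\le2p$,
$$\Gamma\ge\frac{(\kappa-1)\rho\bar p^3}{72p}.$$
Multiplying by 72 and adding $\Gamma\ge1\ge\rho\bar p^3/p$ gives $73\Gamma\ge A$. ∎

## B. Proof of the Upper Bounds

### B.1. A penalized inequality

Fix a feasible point of (3), with objective value $S$, and use the notation (4). Define
$$Q=\sum_j(m_j-\hat w_j)^{\mathrm T}\mathbf G(m_j-\hat w_j)\ge0,\qquad V=\sum_j\operatorname{Tr}(\mathbf G\mathbf K_j),$$
$$\Lambda_\lambda(\theta)=Q+\theta^2V+\sum_{ij}\mathbb E\min\{u_{ij}(\theta)^2,\lambda\}.$$
Each $u_{ij}(\theta)$ is normal, with a mean $a_{ij}$ that does not depend on $\theta$ and with standard deviation $\theta\sigma_{ij}$, where
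$$\sigma_{ij}^2=\big((\mathbf I-\mathbf H)\mathbf K_j(\mathbf I-\mathbf H)\big)_{ii}.$$
By Lemma A.1,
$$V_0:=V-b\sum_{ij}\sigma_{ij}^2\ge0.\tag{7}$$

**Lemma B.1.** *If $s\le\rho d$, then $\min_{\theta\ge0}\Lambda_\lambda(\theta)\le\Gamma S+\lambda pd$ for every $\lambda>0$.*

*Proof.* The minimum exists, because $\Lambda_\lambda$ is continuous and coercive when $V>0$ and constant when $V=0$. The equality case of Lemma A.1 gives
$$S=\sum_j\mathbb Ef_j(y_j(1))=Q+V+\sum_{ij}\mathbb E\big(y_{ij}(1)-u_{ij}(1)\big)^2.$$

Fix an entry, drop its indices, and write $K=(\mathbf K_j)_{ii}$. Comparing means and standard deviations yields
$$\mathbb E(y-u)^2\ge(|a|-|m|)^2+(\sqrt K-\sigma)^2.$$
By Cauchy–Schwarz and the constraint $|m|\sqrt{1-z}\le\sqrt{zK}$,
$$\sqrt{\mathbb E(y-u)^2}\ge(|a|-|m|)\sqrt{1-z}+(\sqrt K-\sigma)\sqrt z\ge|a|\sqrt{1-z}-\sigma\sqrt z.$$
If the last expression is nonnegative, put $z'=z$. Otherwise lower $z$ to a value $z'$ at which it vanishes. With $\omega_{ij}=(|a_{ij}|,\sigma_{ij},z'_{ij})$ we obtain
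$$\sum_{ij}D(\omega_{ij})+V_0\le S-Q.\tag{8}$$

For $t\in(0,1)$, let $\nu$ put mass $(1-t)/d$ on each type $(|a_{ij}|/\sqrt\lambda,\sigma_{ij}/\sqrt\lambda,z'_{ij})$. Put the remaining mass $t$ on $(0,\sigma_*,0)$, where $tb\sigma_*^2=(1-t)V_0/(\lambda d)$. Then $\mathbb E_\nu z\le\rho$, and (7) and (8) give
$$\mathbb E_\nu D\le\frac{1-t}{\lambda d}(S-Q),\qquad\mathbb E_\nu N(\omega,\theta)\ge\frac{1-t}{\lambda d}\big(\Lambda_\lambda(\theta)-Q\big).$$
By (5),
$$\min_\theta\Lambda_\lambda(\theta)\le Q+\Gamma(S-Q)+\frac{\lambda pd}{1-t}.$$
Let $t\to0$ and use $\Gamma\ge1$. ∎

### B.2. Proof of Theorem 3.2(1)

We may assume that step 1 does not return. After the rescaling, (2) gives $1/\kappa\le\widetilde R_s\le1$. Also $S\le\widetilde R_s+\eta\le2$. Put $k_0=k-d_1$. This is an integer with $k_0\ge pd>s$.

The main step is to show that, with probability at least $1-\delta$,
$$\sum_j\min_r\{F_j(r)+\lambda r\}\le(\Gamma+\varepsilon)\widetilde R_s+\lambda k_0\qquad\text{for all }\lambda\ge0.\tag{9}$$
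For $\lambda=0$ this holds because $F_j(d_1)=0$. For $\lambda>1$, the columns of $\mathrm P_s(\widehat{\mathbf W})$ bound the left side by $1+\lambda s\le\lambda k_0$. Assume now that $0<\lambda\le1$.

**Discretizing the scale.** Let $\Lambda^*=\min_\theta\Lambda_\lambda(\theta)$. Lemma B.1 and $\Gamma\le\kappa$ give $\Lambda^*\le B$, so a minimizer has $\theta\sqrt V\le\sqrt B$.

The quantity $\sqrt{\Lambda_\lambda(\theta)}$ is the $L^2$ norm of the random vector
$$\Big(\sqrt Q,\ \theta\sqrt V,\ \big(\min\{|u_{ij}(\theta)|,\sqrt\lambda\}\big)_{ij}\Big).$$
It is therefore Lipschitz in $\theta$ with constant $(V+\sum\sigma_{ij}^2)^{1/2}$, which is at most $\sqrt{\kappa V}$ by (7). Hence
$$\min_{\theta\in\Theta}\Lambda_\lambda(\theta)\le(\sqrt{\Lambda^*}+\eta\sqrt\kappa)^2\le\Lambda^*+3\eta B.$$

**Sampling.** For one draw of $\gamma_j$, let $Z_{jr}=\min_{\theta\in\Theta}f_j(\mathrm P_r(u_j(\theta)))$. For every vector $u$,
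$$\min_r\{\|\mathrm P_r(u)-u\|^2+\lambda r\}=\sum_i\min\{u_i^2,\lambda\}.$$
Together with Lemma A.1, this gives
$$\sum_j\mathbb E\min_r\{Z_{jr}+\lambda r\}\le\Lambda^*+3\eta B.\tag{10}$$

Choose quantiles $q_{jr}\ge0$ such that
$$\mathbb P(Z_{jr}<q_{jr})\le\frac\eta{d_1+1}\le\mathbb P(Z_{jr}\le q_{jr}).$$
There are at most $2d$ pairs $(j,r)$. By the choice of $M$, with probability at least $1-\delta$ we have $F_j(r)\le q_{jr}$ for all of them. This event does not depend on $\lambda$, and we work on it.

For fixed $j$, a single draw satisfies $Z_{jr}\ge q_{jr}$ for all $r$ with probability at least $1-\eta$. So (10) implies
$$\sum_j\min_r\{F_j(r)+\lambda r\}\le\sum_j\min_r\{q_{jr}+\lambda r\}\le\frac{\Lambda^*+3\eta B}{1-\eta}\le\Lambda^*+8\eta B.$$
By Lemma B.1, the right side is at most $\Gamma\widetilde R_s+9\eta B+\lambda pd$. Since $9\eta B=\varepsilon/\kappa\le\varepsilon\widetilde R_s$, this proves (9).

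**Allocating the budget.** We use the standard Shapley–Folkman argument. Consider the linear program
$$\min\sum_{j,r}t_{jr}F_j(r)\qquad\text{s.t.}\quad t_{jr}\ge0,\quad\sum_rt_{jr}=1\ \text{ for each }j,\quad\sum_{j,r}r\,t_{jr}\le k_0.$$
By duality and (9), its value is at most $(\Gamma+\varepsilon)\widetilde R_s$. A basic optimal solution has at most $d_2+1$ positive entries, so at most one column is split between two values of $r$. Give that column the value with smaller $F_j(r)$. The objective does not increase, and the budget grows by at most $d_1$. The resulting allocation is feasible in step 6. ∎

### B.3. Proof of Theorem 3.2(2)

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $d_1\times d_1$ matrices have norm at most $c$ and that their sum has mean $\mathbf I$. Then, for $0<t<1$, the spectrum of the sum lies in $[1-t,1+t]$ with probability at least $1-2d_1e^{-t^2/(3c)}$.

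Apply this to $n^{-1}\mathbf\Sigma^{-1/2}x_ix_i^{\mathrm T}\mathbf\Sigma^{-1/2}$, with $c=M_x^2/(n\lambda_{\min}(\mathbf\Sigma))$. With probability at least $1-\delta$,
$$(1-\varepsilon_n)R(\mathbf W)\le\widetilde R(\mathbf W)\le(1+\varepsilon_n)R(\mathbf W)\qquad\text{for all }\mathbf W.$$
The conclusion of part 1 is invariant under scaling $\mathbf H$. Combining the two statements by a union bound proves the claim. ∎

## C. Proof of the Lower Bounds

### C.1. Technical lemmas

A Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{ev}:[\ell]\to[\ell']$, one for each edge $e$ and endpoint $v$. A labeling $(i_v)$ satisfies $e=vw$ if $\pi_{ev}(i_v)=\pi_{ew}(i_w)$.

**Theorem C.1** (Guruswami et al., 2016; in the form used by Briët et al., 2017). *For all $\zeta,\gamma>0$ there are integers $\ell,\ell'$ depending on $(\zeta,\gamma)$, and $t$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a $\zeta$ fraction. This holds even for instances such that:*

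1. *for each $v$ and $i\ne i'$, at most a $\gamma$ fraction of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$;*
2. *every fiber of every $\pi_{ev}$ has at most $t$ elements;*
3. *any $\eta$ fraction of the vertices spans at least an $\eta^2/2$ fraction of the edges.*

The next lemma is the decoding argument of those papers. We include its proof in the form needed here.

**Lemma C.2.** *For all $\eta\in(0,1)$ and $L\ge1$ there is $\ell$ such that, given a rational subspace $\mathcal S\subseteq(\mathbb R^\ell)^{\mathcal V}$, it is NP-hard to distinguish between:*

- *Yes: some $c\in\mathcal S$ has every block $c_v$ equal to a standard basis vector.*
- *No: for every $c\in\mathcal S$, at most an $\eta$ fraction of the vertices satisfy both $\|c_v\|\le L$ and $\|c_v\|_\infty\ge\eta$.*

*Proof.* Take $\zeta=(\eta^2/4)(\eta^2/(4L^2))^2$ in Theorem C.1, which determines $t$. Put $m=16t^2L^2/\eta^2$ and $\gamma=\eta^2/(8m^2)$. Define $\mathcal S$ by the equations
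$$\sum_{i\in\pi_{ev}^{-1}(j)}c_{vi}=\sum_{i\in\pi_{ew}^{-1}(j)}c_{wi}\qquad(e=vw\in\mathcal E,\ j\in[\ell']).$$
A labeling that satisfies every edge gives the Yes case.

Suppose that $c\in\mathcal S$ violates the No condition, and let $\mathcal V_0$ be the set of vertices satisfying both inequalities. For $v\in\mathcal V_0$ put
$$I_v=\{i:|c_{vi}|\ge\eta/(4t)\},\qquad I'_v=\{i:|c_{vi}|\ge\eta/2\}.$$
Then $|I_v|\le m$ and $1\le|I'_v|\le4L^2/\eta^2$.

Call an edge $vw$ inside $\mathcal V_0$ good if its two maps are injective on $I_v$ and $I_w$ respectively. By regularity and properties 1 and 3, good edges form at least a fraction $\eta^2/2-2\gamma m^2=\eta^2/4$ of $\mathcal E$.

On a good edge $e=vw$, choose $i$ with $|c_{vi}|\ge\eta$ and put $j=\pi_{ev}(i)$. The other entries in this fiber contribute at most $\eta/4$, so the fiber sum has modulus at least $3\eta/4$. In the fiber of $j$ at $w$, the entries outside $I_w$ contribute at most $\eta/4$, and at most one entry lies in $I_w$. That entry must therefore exist and belong to $I'_w$.

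Label each $v\in\mathcal V_0$ independently and uniformly from $I'_v$. Each good edge is satisfied with probability at least $(\eta^2/(4L^2))^2$. Hence some labeling satisfies at least a $\zeta$ fraction of the edges. ∎

**Lemma C.3** (Chen et al., 2011, Theorem 3.1). *Let $X_i$ be finitely many independent centered variables with total variance $v>0$, and let $\phi$ be Lipschitz. Then*
$$\Big|\mathbb E\phi\Big(\sum_iX_i\Big)-\mathbb E\phi(\sqrt v\,g)\Big|\le3\operatorname{Lip}(\phi)\,\frac{\sum_i\mathbb E|X_i|^3}v.$$

If all $|X_i|\le c$, the error is thus at most $3c\operatorname{Lip}(\phi)$. This last bound is trivial when $v=0$.

### C.2. Proof of Theorem 3.4

**Choosing the types.** Since $1\le C<\Gamma$, there is a finitely supported $\nu$ with $\mathbb E_\nu z\le\rho$ and
$$N_*:=\inf_\theta\mathbb E_\nu N(\omega,\theta)>C\,\mathbb E_\nu D+p.\tag{11}$$
Taking $\theta=0$ shows that $N_*\le1$. Also $\mathbb E_\nu\sigma^2>0$. Otherwise every type in the support would have $N=\min\{a^2,1\}\le D+z$, contradicting (11).

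Because $\mathbb E_\nu N\ge b\theta^2\mathbb E_\nu\sigma^2$, the infimum in (11) can be restricted to a bounded interval, uniformly under small perturbations. Both sides of (11) are therefore continuous in the atoms, their masses and $\kappa$.

Add a small mass at $(0,0,0)$ to make $\mathbb E_\nu z<\rho$. Then perturb the atoms and masses, and decrease $\kappa$ slightly, so that:

- every $z$ lies in $(0,1)$;
- the masses, $\sqrt\kappa$, and all values of $a$, $z$ and $h:=\sigma/\sqrt{z(1-z)}$ are rational;
- (11) and $\mathbb E_\nu z\le\rho$ still hold.

Decreasing $\kappa$ only strengthens (2). Define $\varepsilon_0>0$ by $3\varepsilon_0=N_*-C\mathbb E_\nu D-p$. Choose $L\ge1$ with $bL^2\mathbb E_\nu\sigma^2\ge1$. Choose $\eta\in(0,1)$ with $\eta(1+6h_{\max})\le\varepsilon_0$, where $h_{\max}$ is the largest value of $h$. We reduce from Lemma C.2 with these parameters.

**The layer.** Draw $\omega\sim\nu$. Given $\omega$, draw independent Bernoulli($z$) variables $\chi_1,\dots,\chi_\ell$, and set $\xi_i=h(\chi_i-z)$. Conditionally on $\omega$, the $\xi_i$ are independent and centered, with variance $\sigma^2$. All probabilities are rational, so these variables can be realized on a uniform probability space $\Omega$ of constant finite size.

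Index the input coordinates by $\mathcal V\times\Omega$, so that $d_1=|\mathcal V||\Omega|$. Let every column of $\widehat{\mathbf W}$ be the vector $\hat w$ with $\hat w(v,\cdot)=a$. Let $\mathcal U$ be the space of vectors $e$ of the form
$$e(v,\cdot)=\sum_ic_{vi}\xi_i,\qquad c\in\mathcal S.$$
With $\mathbf\Pi$ the orthogonal projector onto $\mathcal U$, put
$$\mathbf X=\mathbf I-(1-\kappa^{-1/2})\mathbf\Pi.$$
This matrix is rational and computable in polynomial time. Its Gram matrix has eigenvalue $1/\kappa$ on $\mathcal U$ and 1 on $\mathcal U^\perp$, so (2) holds. Since $b/(1+b)=1/\kappa$, every column has loss
$$f(w)=\min_{e\in\mathcal U}\big\{\|w-\hat w-e\|^2+b\|e\|^2\big\}.\tag{12}$$
Set $r_0=d\,\mathbb E_\nu D$. It is rational, because $D=bh^2z(1-z)+(1-z)(a-hz)^2$.

**The Yes case.** Suppose that $c_v$ is the $i_v$th basis vector for each $v$. Take
$$e(v,\cdot)=\xi_{i_v},\qquad w(v,\cdot)=(a+\xi_{i_v})\chi_{i_v}.$$
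Then $\|w\|_0\le d_1\mathbb E_\nu z\le\rho d_1$. By (12),
$$f(w)\le d_1\mathbb E_\nu\big[(1-z)(a-hz)^2+b\sigma^2\big]=d_1\mathbb E_\nu D.$$
Using $w$ in every column gives the required matrix.

**The No case.** Fix any $w$. Let $e$ attain the minimum in (12), with coefficients $c\in\mathcal S$. For real $w'$ and $u$ we have $(w'-u)^2+\mathbf 1\{w'\ne0\}\ge\min\{u^2,1\}$. Therefore
$$\frac{f(w)+\|w\|_0}{d_1}\ge\frac1{|\mathcal V|}\sum_vT_v,$$
where
$$T_v=b\|c_v\|^2\,\mathbb E_\nu\sigma^2+\mathbb E\min\Big\{\Big(a+\sum_ic_{vi}\xi_i\Big)^2,1\Big\}.$$
There are three kinds of vertices.

- If $\|c_v\|>L$, then $T_v\ge1\ge N_*$.
- If $\|c_v\|_\infty<\eta$, apply Lemma C.3 conditionally on $\omega$ to the 2-Lipschitz function $x\mapsto\min\{(a+x)^2,1\}$. This gives
$$T_v\ge\mathbb E_\nu N(\omega,\|c_v\|)-6\eta h_{\max}\ge N_*-6\eta h_{\max}.$$
- The remaining vertices form at most an $\eta$ fraction, and they have $T_v\ge0\ge N_*-1$.

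Hence $f(w)+\|w\|_0\ge d_1(N_*-\varepsilon_0)$ for every $w$. Summing over the columns, any $\mathbf W$ with $\|\mathbf W\|_0\le(p+\varepsilon_0)d$ satisfies
$$\widetilde R(\mathbf W)\ge d(N_*-p-2\varepsilon_0)=Cr_0+\varepsilon_0d>Cr_0.\qquad∎$$

### C.3. Proof of Proposition 3.5

We use a resisting oracle, in the manner of Nemirovski and Yudin (1983). Let every column of $\widehat{\mathbf W}$ be the all-ones vector $\mathbf 1$, and answer each query $v$ with $v$. Let $\mathbf W$ be the output. Let $\mathbf\Pi$ project onto the span of $\mathbf 1$, the queries and the columns of $\mathbf W$. The matrix
$$\mathbf H=\mathbf\Pi+\kappa^{-1}(\mathbf I-\mathbf\Pi)$$
satisfies (2) and agrees with all the answers. For this matrix,
$$\widetilde R(\mathbf W)=\|\mathbf W-\widehat{\mathbf W}\|_F^2\ge(1-p)d.$$

Let $I\subseteq[d_1]$ be a uniformly random set of size $\rho d_1$, and put $\xi=\mathbf 1_I-\rho\mathbf 1$. Then $\xi\perp\mathbf 1$ and $\|\xi\|^2=d_1\rho(1-\rho)$. By symmetry,
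$$\mathbb E\xi\xi^{\mathrm T}=\frac{\|\xi\|^2}{d_1-1}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^{\mathrm T}}{d_1}\Big).$$
Thus some $I$ has $\|\mathbf\Pi\xi\|^2\le\|\xi\|^2(T+d_2)/(d_1-1)$, and hence $\xi^{\mathrm T}\mathbf H\xi\le\|\xi\|^2/\kappa'$.

Use $c\mathbf 1_I$ in every column. Since $c\mathbf 1_I-\mathbf 1=c\xi-(1-c\rho)\mathbf 1$ and $\mathbf H\mathbf 1=\mathbf 1$,
$$\widetilde R_s\le d\min_c\Big\{\frac{c^2\rho(1-\rho)}{\kappa'}+(1-c\rho)^2\Big\}=\frac d{1+\kappa'\rho/(1-\rho)}.$$
Dividing the two bounds proves the proposition. ∎
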